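\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Detailed balance limits the speed of retrieval\\ in a modular Hebbian network of binary units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Potts model predicts that a modular cortex can retrieve far more memories than a neuron has synapses, and the model has been motivated by reducing the Hamiltonian of a network of neurons. We ask how fast a network with a Hamiltonian can perform such retrieval. We consider binary cells with a fixed coding level, each with of order $C$ Hebbian synapses spread at random across the network, which store $p$ random combinations of local features. They are coupled to an auxiliary circuit that is arbitrary, except that it ignores the long-range wiring and its energy ignores which features go together. The network starts in equilibrium around a cue in which a fixed fraction of the features come from another memory. We prove that under detailed balance, for $9C\le p\le C^2$, correcting the cue with probability $2/3$ takes at least of order $\sqrt{p/C}/\ln(p/C)$ updates per cell, at every temperature and for every synaptic strength. The square root is attained, up to logarithms, by a specially designed large network of two-state modules. Finally, in an idealised two-layer version of Braitenberg's cortex, with $N$ modules of $N$ cells and $N^2/\ln^4N$ memories, a periodic drive gives retrieval in time $O(\ln N)$, whereas detailed balance requires time at least of order $\sqrt N/\ln^3N$.
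\end{abstract}

\tableofcontents

\section{Introduction}

The theory of attractor networks that grew out of the Hopfield model \cite{hopfield} has a disappointing message for large brains. At a given coding level, the number $p$ of retrievable memories is proportional to the number $C$ of synapses per cell, and adding cells does not increase it \cite{trevesrolls}. One may hope to do better by organising the cells into modules, as in Braitenberg's scheme of $N$ modules of $N$ pyramidal cells \cite{braitenberg}. Each module would hold a repertoire of \emph{features}, and the long-range synapses would only have to record which features go together. O'Kane and Treves analysed such a network with mean-field methods, and found that the hope was not fulfilled \cite{okane1,okane2}. The capacity still scaled with $C$, and the network was troubled by a \emph{memory glass} of stable combinations of features that had never been stored.

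A different conclusion is reached if each module is replaced by a Potts unit with $S$ states. With $c_m$ connections per unit, the estimated capacity is then of order $c_mS^2/\ln S$ \cite{kanter,kropff}. Naim, Boboeva, Kang and Treves \cite{naim} connected the two descriptions, by assuming symmetric synapses and reducing the Hamiltonian of the multi-modular network to an approximate Potts Hamiltonian. Their count of synapses allows $c_mS^2$ to be as large as $C$ times the size of a module, so that $p\gg C$. They also identified, tentatively, the time constant of a Potts unit with a synaptic time constant. In their closing discussion they asked how the reduced model can store more memories than the network it represents, and suggested that it implicitly assumes a finely regulated inhibition.

Could a sufficiently refined local circuit, then, give a network with a Hamiltonian both the capacity and the speed of the Potts model? We show that it could not, for binary cells with a fixed coding level and random long-range Hebbian wiring. The circuit may have any number of interneurons, interacting at any order, strength and speed. It must not depend on the long-range wiring, and its energy may depend on the memories only through how often each feature is used. The task is to correct a fixed fraction of misplaced features, starting from equilibrium around the cue. If the dynamics obeys detailed balance and $p\le C^2$, then success within $T\ge2$ updates per cell, with probability $2/3$, requires
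\begin{equation}\label{eq:law}
p\le \mathrm{const}\cdot C\,T^2\ln^2T
\end{equation}
(Theorem~\ref{th:limit}). At bounded retrieval time, the scaling found by O'Kane and Treves therefore holds for this whole class of networks. The power $T^2$ cannot be lowered, as we show with a designed network of two-state modules, much larger than Braitenberg's for the same $C$ (Theorem~\ref{th:tight}). Nor can detailed balance be omitted. With Braitenberg's sizes, two layers of cells and an idealised local circuit, a periodic drive retrieves any given one of $N^2/\ln^4N$ memories in logarithmic time (Theorem~\ref{th:driven}).

Advantages of driven dynamics have been found before in particular models. Fulvi Mari proposed an oscillatory retrieval process for modular networks \cite{fulvimari}, and our driven network follows that idea. Active noise has been reported to increase the capacity of Hopfield-like networks \cite{behera}, and trade-offs among speed, accuracy and dissipation have been computed for dense associative memories below saturation \cite{rooke}. We know of no earlier bound that covers all reversible circuits added to a given Hebbian network. The general speed limits for Markov dynamics \cite{varopoulos,carne,shiraishi} do not provide one, because they measure energy in units of the temperature and become empty when the synapses are strong. The main step here is to show that the \emph{crosstalk} among the memories then takes over the role of the temperature.

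\section{The multi-modular network}

There are $N_m$ modules of $N_u$ cells, hence $n=N_mN_u$ cells in all. Cell $i$ belongs to module $m(i)$ and has activity $s_i=\pm1$. Module $m$ has a finite list of features $\eta_m^k\in\{\pm1\}^{N_u}$, one of which may represent quiescence. A combination $\mathbf k=(k_1,\dots,k_{N_m})$ of features defines an activity pattern $\eta(\mathbf k)\in\{\pm1\}^n$.

The memories are $p$ random combinations $\xi^1,\dots,\xi^p$. The entries $\xi^\mu_m$ are independent, with a law that depends only on $m$. We write $x^\mu=\eta(\xi^\mu)$ and $\bar x_i=\E x_i^\mu$. Our only assumption on the features is that the coding level does not degenerate:
\begin{equation}\label{eq:coding}
\Var x_i^\mu\ge v\quad\text{for all }i,\qquad\text{with }v\in(0,1]\text{ fixed}.
\end{equation}
In particular, the number of features per module is unrestricted.

Long-range synapses are placed on a given set of \emph{allowed} pairs of cells. The two cells of an allowed pair lie in different modules, and every cell has at least $n/4$ allowed partners. In \cite{naim} all pairs in different modules are allowed. On each allowed pair, independently of the others and of the memories, $c_{ij}=c_{ji}=1$ with probability $\epsilon=C/n$. All other $c_{ij}$ vanish. A cell thus has on average between $C/4$ and $C$ long-range synapses, whose weights follow the covariance rule
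\begin{equation}
K_{ij}=\sum_{\mu=1}^p(x_i^\mu-\bar x_i)(x_j^\mu-\bar x_j).
\end{equation}

Everything else is collected in an \emph{auxiliary circuit}. Its state $y$ lies in an arbitrary standard Borel space, with a reference measure $dy$. In units of the temperature, the Hamiltonian reads
\begin{equation}\label{eq:H}
\Ham(s,y)=\Ham_0(s,y)-\rho\sum_{i<j}c_{ij}K_{ij}s_is_j ,
\end{equation}
where $\rho>0$ is arbitrary. We assume the following.
\begin{itemize}
\item[(A)] The function $\Ham_0$ is real valued, with $0<\int e^{-\Ham_0(s,y)}dy<\infty$ for all $s$. It does not depend on the wiring $c$. It depends on the memories at most through the number of times each feature of each module is used.
\end{itemize}
Short-range Hebbian synapses of any strength satisfy (A), as do thresholds and any fixed interaction with interneurons. Since $\rho$ and the scale of $\Ham_0$ are free, so is the temperature. We denote by $\pi\propto e^{-\Ham}$ the Gibbs measure, and put
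\[
F(s)=-\ln\int e^{-\Ham(s,y)}dy,\qquad\text{so that}\quad \pi(s)\propto e^{-F(s)}.
\]

\subsection{Network dynamics}

Each cell has an independent Poisson clock of rate one. When its clock rings, the cell flips with probability
\begin{equation}
\varphi(\Delta)=\frac1{1+e^{-\Delta}}\le\min(1,e^{\Delta}),
\end{equation}
where $\Delta$ is the decrease of $\Ham$ that the flip would produce. Detailed balance is the following assumption.
\begin{itemize}
\item[(B)] Between rings, $y$ follows a Markov process which may depend on $s$ but not on $c$. Its semigroup is strongly continuous and reversible with respect to $e^{-\Ham_0(s,y)}dy$.
\end{itemize}
The auxiliary circuit may be arbitrarily fast. Under (B), the generator $\mathcal L$ of the whole network is self-adjoint and non-positive in $L^2(\pi)$. Let $P_t(s,s')$ be the probability that the activity is $s'$ at time $t$, if it starts at $s$ with $y$ drawn from $\pi(dy|s)$. Then
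\begin{equation}\label{eq:rev}
\pi(s)P_t(s,s')=\pi(s')P_t(s',s).
\end{equation}

\subsection{Cued retrieval}

Fix $\delta\in(0,1/2)$, and choose a set $D$ of $\lceil\delta N_m\rceil$ modules uniformly at random, independently of the network. The cue $\hat\xi$ equals $\xi^2$ on $D$ and $\xi^1$ elsewhere. It is thus a combination of valid features, of the kind that makes up the memory glass.

To say when the network expresses a combination $\mathbf k$, we fix a \emph{valley} $A(\mathbf k)$. This is any non-empty, non-random set of activity patterns within Hamming distance $\delta vn/16$ of $\eta(\mathbf k)$. It may be a single pattern, if exact retrieval is wanted, or the whole ball. We abbreviate $A=A(\hat\xi)$ and $B=A(\xi^1)$.

The network starts from $\pi(\,\cdot\,|\,s\in A)$, its equilibrium state while the activity is held in the valley of the cue. The \emph{retrieval probability} $\Pi(T)$ is the probability that $s$ enters $B$ at some time $t\le T$, averaged over the memories, the cue and the wiring.

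A network that retrieves from every state of the valley also retrieves from this one. The purpose of the initial condition is to exclude a reserve of free energy prepared in the auxiliary circuit. Such a reserve is itself a form of drive, with which symmetric networks can simulate asymmetric ones \cite{orponen}.

Throughout Sections~\ref{sec:friction} and~\ref{sec:limit} we take $n\to\infty$ with
\begin{equation}\label{eq:regime}
N_m\ge\ln^2n,\qquad \ln^2n\le C\le n/2,\qquad p\ge9C.
\end{equation}
We write $X\lesssim Y$ for $X\le\mathrm{const}\cdot Y$. In those sections all constants, and the rates of all $o(1)$ terms, depend only on $\delta$ and $v$.

\section{From crosstalk to friction}\label{sec:friction}

The long-range input to a cell has two scales, the signal $b$ due to one memory and the crosstalk $\sigma$ due to all the others:
\begin{equation}
b=\rho C,\qquad \sigma=\rho\sqrt{pC}.
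\end{equation}
Roughly speaking, retrieval releases a free energy of order $bn$, while moving the network in time $T$ costs $\sigma n/T$. This section gives the estimates behind the comparison. We first record two properties of the memories.

\begin{lemma}\label{lem:typical}
With probability $1-o(1)$, the patterns $\eta(\hat\xi)$ and $\eta(\xi^1)$ differ in at least $\delta vn/4$ cells, and every cell $i$ has at least $n/8$ allowed partners $j$ with $|K_{ij}|\ge v\sqrt p/4$.
\end{lemma}

\begin{proof}
We have $\Prob(x_i^1\ne x_i^2)=\frac12\Var x_i^1\ge v/2$. The distance between the two patterns thus has mean at least $\delta vn/2$. Given $D$, it is a sum over modules of independent terms in $[0,N_u]$, and Hoeffding's inequality gives the first claim.

Fix $i$ and condition on the features of its module. Except with probability $e^{-\mathrm{const}\cdot p}$, we have $\sum_\mu(x_i^\mu-\bar x_i)^2\ge vp/2$. Each $K_{ij}$ is then a sum of independent centred terms bounded by $4$, with variance at least $v^2p/2$. By the Berry--Esseen theorem, $|K_{ij}|\ge v\sqrt p/4$ with probability at least $2/3$. The number of such partners has mean at least $n/6$, and is again a sum over modules of independent terms in $[0,N_u]$. It falls below $n/8$ with probability at most $e^{-N_m/288}$. By Eq.~\eqref{eq:regime} we can take a union bound over $i$.
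\end{proof}

We call the memories and the cue \emph{typical} when both properties hold. For large $n$, the valleys $A$ and $B$ are then at Hamming distance at least
\[
r=\lceil\delta vn/10\rceil .
\]

\subsection{The free energy released by retrieval}

The first estimate is an exchange argument, of the kind used for stable learning algorithms \cite{bousquet}.

\begin{lemma}\label{lem:gap}
Under (A), with probability at least $1/2-o(1)$,
\begin{equation}\label{eq:gap}
\pi(B)\le e^{4bn}\,\pi(A).
\end{equation}
\end{lemma}

\begin{proof}
Fix $D$ and $c$, and let $W$ be the number of long-range synapses. Obtain $\xi'$ from $\xi$ by exchanging $\xi_m^1$ and $\xi_m^2$ for all $m\in D$. The exchange preserves the law of the memories. It leaves $\Ham_0$ unchanged, by (A), and it interchanges the cue and the first memory.

The weight $K_{ij}$ changes only if exactly one of $m(i),m(j)$ is in $D$, and then by $|(x_i^1-x_i^2)(x_j^1-x_j^2)|\le4$. Hence $\Ham$ changes by at most $4\rho W$ in every state. For
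\[
G(\xi)=\ln\sum_{s\in B}e^{-F(s)}-\ln\sum_{s\in A}e^{-F(s)}
\]
this gives $G(\xi)+G(\xi')\le8\rho W$. The two terms have the same law, so $G(\xi)\le4\rho W$ with probability at least $1/2$. Finally, $W$ is binomial with mean at most $nC/2$, so $W\le nC$ with probability $1-o(1)$.
\end{proof}

\subsection{The free energy lost on the way}

A flip dissipates little only if the total field on the cell is nearly zero. Until a cell has flipped once, however, the auxiliary circuit cannot know the crosstalk it has to cancel, and it has only about $T$ attempts to find it. We turn this into a bound by counting the possible times of the \emph{first} flips. Bounding sequences of nearly neutral flips through the randomness of the weights is an idea from the smoothed analysis of local search \cite{etscheid,angel}. All other transitions are handled together, by a form of the Jarzynski relation \cite{jarzynski}.

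For $d\ge1$, let
\[
Z_t(d)=\sum P_t(s,s'),
\]
where the sum runs over all ordered pairs at distance at least $r$ with $F(s)-F(s')\le dn$. We write $\E_c$ for the average over the wiring, and $\ln_+=\max(\ln,0)$.

\begin{lemma}\label{lem:friction}
Assume (A) and (B), and fix typical memories. There is $\kappa=\kappa(\delta,v)\in(0,1)$ such that, for large $n$, we have $\E_cZ_t(d)\le e^{-7n}$ whenever
\begin{equation}\label{eq:short}
t\le\kappa\qquad\text{or}\qquad t\left(\frac{d+\ln_+t}{\sigma}+\frac1{\sqrt C}\right)\le\kappa .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Plans.} Fix the initial activity $s$, and condition on the rings of all clocks in $[0,t]$. A \emph{plan} is a choice of $r$ rings belonging to distinct cells, which we call $j_1,\dots,j_r$ in order of time. The plan is \emph{realised} if these are the first $r$ distinct cells to flip, and their first flips occur at the chosen rings. If $s(t)$ is at distance at least $r$ from $s$, some plan is realised.

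The number of rings is Poisson with mean $nt$. The expected number of plans is therefore at most
\begin{equation}\label{eq:plans}
(nt)^r/r!\le\Lambda^r,\qquad\text{where }\Lambda=ent/r\lesssim t .
\end{equation}
Thus $Z_t(d)\le2^n\Lambda^r$, which settles the case $t\le\kappa$.

\emph{The forced process.} Given a plan, define a modified dynamics with the same initial law. At first all cells are frozen, and ignore their clocks. At the $k$th chosen ring, $j_k$ is flipped by force, and from then on it follows the usual rule. After the last chosen ring all cells follow the usual rule. The variable $y$ evolves as usual throughout.

Let $\Delta_k$ be the decrease of $\Ham$ at the $k$th forced flip, let $\Sigma=\sum_k\Delta_k$, and let $\tilde\E$ denote expectation in this process. On paths that realise the plan, the true law is obtained from the forced one by a factor $\varphi(\Delta_k)$ for each forced flip, and a factor at most one for each ignored ring. For the event $\mathcal E=\{F(s)-F(s(t))\le dn\}$ we get
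\begin{equation}\label{eq:forced}
\Prob(\text{plan realised},\ \mathcal E)\le\tilde\E\Big[\one_{\mathcal E}\prod_{k=1}^r\varphi(\Delta_k)\Big].
\end{equation}
We split the right side according to whether $\Sigma$ exceeds
\[
L=dn+r\ln_+\Lambda+9n .
\]

\emph{The part with $\Sigma>L$.} The measure $e^{-\Ham(s,y)}dy$ is preserved by an ordinary update, by an ignored ring, and by the evolution of $y$. It is also preserved by a forced flip weighted with $e^{\Delta_k}$, since that weight converts $e^{-\Ham}$ before the flip into $e^{-\Ham}$ after it. The initial law is at most $e^{F(s)}$ times this measure. Hence, for every $s'$,
\begin{equation}\label{eq:jarz}
\tilde\E\big[e^{\Sigma}\,\one_{s(t)=s'}\big]\le e^{F(s)-F(s')}.
\end{equation}
Summing over the $s'$ allowed by $\mathcal E$, this part of Eq.~\eqref{eq:forced} is at most $2^ne^{dn-L}$. After summing over plans and over $s$, it contributes at most $4^ne^{-9n}$.

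\emph{The part with $\Sigma\le L$.} Put $u=r/L\le1/2$. We have $\one_{\Sigma\le L}\le e^{r-u\Sigma}$ and $\varphi(\Delta)e^{-u\Delta}\le e^{-u|\Delta|}$. The average of this part over the wiring is thus at most
\begin{equation}\label{eq:prod}
e^r\,\E_c\tilde\E\prod_{k=1}^re^{-u|\Delta_k|}.
\end{equation}
Before the $k$th chosen ring, the forced path and $\Delta_1,\dots,\Delta_{k-1}$ depend on $c$ only through pairs that contain one of $j_1,\dots,j_{k-1}$. Indeed no other cell has been updated, and neither the initial law nor the dynamics of $y$ involves $c$. Conditionally on these pairs and on that path,
\[
\Delta_k=X-2\rho\,s_{j_k}\,g,\qquad g=\sum_{j\notin\{j_1,\dots,j_k\}}c_{j_kj}K_{j_kj}s_j .
\]
Here $X$ is a known number, the $s_j$ are initial values, and the variables $c_{j_kj}$ still have their original independent laws.

Let $Q(Y)$ denote the largest probability that a random variable $Y$ gives to a closed interval of length $\ell=v\sqrt p/5$. The Kolmogorov--Rogozin inequality \cite{rogozin} states that, for independent $Y_j$,
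\[
Q\Big(\sum_jY_j\Big)\lesssim\Big(\sum_j\big(1-Q(Y_j)\big)\Big)^{-1/2}.
\]
By typicality, at least $n/8-r\ge n/50$ terms of $g$ belong to allowed pairs with $|K_{j_kj}|>\ell$. Each of them has $1-Q=\epsilon$, so $Q(g)\lesssim C^{-1/2}$. Dividing the line into intervals of length $\ell$, the conditional mean of $e^{-u|\Delta_k|}$ is at most
\[
2Q(g)\sum_{l\ge0}e^{-2u\rho\ell l}\ \lesssim\ \frac1{\sqrt C}\Big(1+\frac1{u\rho\sqrt p}\Big)\ \lesssim\ \frac1{\sqrt C}+\frac{d+\ln_+t}{\sigma}.
\]
We apply this bound in Eq.~\eqref{eq:prod} for $k=r,r-1,\dots,1$, and sum over plans and over $s$. By Eqs.~\eqref{eq:plans} and~\eqref{eq:short}, the result is at most $2^n(\mathrm{const}\cdot\kappa)^r$. This is below $e^{-8n}$ if $\kappa$ is small enough, and the two parts then add up to at most $e^{-7n}$.
\end{proof}

\section{Storage capacity at finite retrieval time}

\subsection{Networks with detailed balance}\label{sec:limit}

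We can now state the main result. Let
\begin{equation}
R=\min\big(\sqrt{p/C},\ \sqrt C\big),
\end{equation}
so that $R=\sqrt{p/C}$ when $p\le C^2$.

\begin{theorem}\label{th:limit}
For every $\delta\in(0,1/2)$ and $v\in(0,1]$ there is $\kappa_0>0$ with the following property. For all networks of Section~2 that satisfy (A), (B) and Eqs.~\eqref{eq:coding} and~\eqref{eq:regime},
\[
\Pi\Big(\kappa_0\frac{R}{\ln R}\Big)\le\frac12+o(1)\qquad\text{as }n\to\infty .
\]
The bound is uniform in the strength $\rho$, the auxiliary circuit, the features and the valleys.
\end{theorem}

If $\Pi(T)\ge2/3$ with $T\ge2$ and $n$ large, it follows that $R\lesssim T\ln T$. For $p\le C^2$ this is Eq.~\eqref{eq:law}. The value $1/2$ enters because $\Ham_0$ may favour some combinations in advance, and half of the time such a preference can point from the cue to the memory.

When $b\ge1$ the theorem follows directly from the lemmas. When $b<1$, Lemma~\ref{lem:friction} covers only times that are too short, by a factor $b$. We then extend it by analytic continuation in time, a device used for heat kernels by Coulhon and Sikora \cite{coulhon}.

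\begin{proof}
Take $\kappa_0=\kappa/32$ and $T=\kappa_0R/\ln R$. For large $n$ we have $3\le R\le\sqrt n$, $2T\le R$ and $\sigma\ge bR$. Fix typical memories and cue, and let $\mathcal G$ be the set of wirings for which Eq.~\eqref{eq:gap} holds. Write
\[
q(t)=\sum_{s\in A,\,s'\in B}\pi(s|A)P_t(s,s')
\]
for the probability of being in $B$ at time $t$. We claim that
\begin{equation}\label{eq:claim}
\E_c[\one_{\mathcal G}\,q(t)]\le2e^{-\sqrt n}\qquad\text{for }0<t\le2T .
\end{equation}

\emph{Strong synapses, $b\ge1$.} Take $d=4b+2\le6b$. The second condition in Eq.~\eqref{eq:short} holds, since its left side is at most $2T\cdot8\ln R/R\le\kappa$. The pairs with $F(s)-F(s')\le dn$ contribute at most $Z_t(d)$ to $q(t)$. In any other pair, $\pi(s)\le e^{-dn}\pi(B)$. On $\mathcal G$, such $s$ have total mass at most $2^ne^{-dn+4bn}\le e^{-n}$ under $\pi(\cdot|A)$. This proves the claim.

\emph{Weak synapses, $b<1$.} Take $d=14$ and $t_0=\max(\kappa,2bT)$. Eq.~\eqref{eq:short} holds at all times up to $t_0$, because
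\[
2bT\Big(\frac{14+\ln R}{bR}+\frac1R\Big)\le32\kappa_0=\kappa .
\]
Consider the function
\[
f(z)=\frac{\langle\one_A,e^{z\mathcal L}\one_B\rangle_{L^2(\pi)}}{\sqrt{\pi(A)\pi(B)}} .
\]
By the spectral theorem it is analytic for $\operatorname{Re}z>0$, continuous up to the imaginary axis, and bounded by one. At real times,
\[
q(t)=f(t)\sqrt{\frac{\pi(B)}{\pi(A)}},\qquad 0\le f(t)\le\sum_{s\in A,\,s'\in B}P_t(s,s')\,e^{-(F(s)-F(s'))/2}.
\]
The last summand is symmetric in $s$ and $s'$, by Eq.~\eqref{eq:rev}. We may therefore orient each pair so that $F$ does not increase. No ordered pair arises twice, since $A$ and $B$ are disjoint. It follows that $f(t)\le Z_t(14)+2^ne^{-7n}$, and so
\begin{equation}\label{eq:fshort}
\E_cf(t')\le e^{-6n}\qquad\text{for }0\le t'\le t_0 .
\end{equation}

Now let $t>t_0$. The map $z\mapsto\sqrt{z^2-t_0^2}$ takes the right half-plane, slit along $(0,t_0]$, conformally onto the right half-plane. The two sides of the slit go to the segment $[-it_0,it_0]$. The logarithm of the modulus of a bounded analytic function is at most the Poisson integral of its boundary values. Since $\ln|f|\le0$ on the rest of the boundary, we obtain
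\[
\ln f(t)\le\int_0^{t_0}\ln f(t')\,\omega(dt'),
\]
where $\omega$ is a non-random measure of mass $w=\frac2\pi\arcsin(t_0/t)$. For $t\le t_0$ the same inequality holds with $\omega$ the unit mass at $t$. In both cases $w\ge0.6\,\theta$, where $\theta=\min(1,t_0/t)$.

Jensen's inequality gives $f(t)\le(w^{-1}\int f\,d\omega)^w$. By Eq.~\eqref{eq:fshort} and Markov's inequality, $w^{-1}\int f\,d\omega\le e^{-5n}$ outside a set of wirings of probability at most $e^{-n}$. For the remaining wirings in $\mathcal G$,
\[
q(t)\le e^{-3\theta n+2bn}.
\]
For $t\le2T$, the definition of $t_0$ gives both $\theta\ge b$ and $\theta\ge\min(1,\kappa/2T)\ge1/R$. Hence $q(t)\le e^{-n/R}\le e^{-\sqrt n}$, which proves the claim in this case too.

\emph{Conclusion.} When $s$ first enters $B$, no clock rings during the next time interval of length $1/n$ with probability $e^{-1}$. The probability of entering $B$ by time $T$ is therefore at most $en\int_0^{2T}q(t)\,dt$. By Eq.~\eqref{eq:claim}, typical memories with wirings in $\mathcal G$ contribute $o(1)$ to $\Pi(T)$. By Lemmas~\ref{lem:typical} and~\ref{lem:gap}, all other cases have total probability at most $1/2+o(1)$.
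\end{proof}

\subsection{A network that approaches the limit}

One might suspect that retrieval with $p\gg C$ always takes much longer, as it would if the modules had to cross extensive barriers. The next result shows that the exponent in Theorem~\ref{th:limit} is the correct one for the class of networks considered.

\begin{theorem}\label{th:tight}
Fix $\gamma\in(0,1)$ and $0<\delta\le10^{-4}$. Let the integer $C$ tend to infinity, with $p=\lfloor C^{1+\gamma}\rfloor$, $N_u=C^2$ and $N_m=C^{14}$. Give each module two equally likely features, all cells $+1$ and all cells $-1$. Allow all pairs in different modules, and take as valleys the Hamming balls of radius $\delta n/16$. Then there are a strength $\rho$ and an auxiliary circuit, independent of the memories and satisfying (A) and (B), for which
\[
\Pi\big(\sqrt{p/C}\,\ln^3C\big)\to1 .
\]
\end{theorem}

The circuit has one graded interneuron per module, and a potential that cancels the mean free energy of the cells, crosstalk included. The signal is then left as the only macroscopic force. We report the calculation in Appendix~\ref{app:tight}, where no attempt is made to economise on $N_u$ and $N_m$.

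\subsection{A network without detailed balance}

Let us now take Braitenberg's sizes, $N_m=N_u=C=N$, with $N$ a power of two. Divide each module into two layers of $N/2$ cells, and allow the pairs that lie in different modules and in different layers. Each module has $N$ equally likely features. On either layer, these are the rows of a Hadamard matrix of order $N/2$ and their negatives, so that $v=1$. The valley $A(\mathbf k)$ consists of the patterns that differ from $\eta(\mathbf k)$ in at most a fraction $\delta/16$ of the cells in each layer of each module.

The auxiliary variable is a single phase $y$, which turns at unit speed on a circle of length $100\tau$, where $\tau=3\ln N$. Layer~1 is \emph{released} for $y\in[0,\tau)$ and layer~2 for $y\in[2\tau,3\tau)$. At all other phases a layer is \emph{held}, in the sense that it is pulled towards its nearest feature:
\begin{equation}\label{eq:clamp}
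\Ham_0(s,y)=-N^2\sum_m\ \sum_{\substack{\text{layers }I\text{ of }m\\ \text{held at phase }y}}\ \max_k\sum_{i\in I}\eta^k_{m,i}\,s_i .
\end{equation}
The synapses are still symmetric, the cells follow the same update rule, and (A) holds. Only (B) fails.

\begin{theorem}\label{th:driven}
Fix $0<\delta\le1/3$. In this network let $\rho=N^{-3/2}\ln N$ and $2\le p\le N^2/\ln^4N$. Start from any activity in $A(\hat\xi)$, which may depend on the memories and the wiring, and from an independent uniform phase. For large $N$, with probability at least $0.95$, the activity reaches exactly $\eta(\xi^1)$ within time $303\ln N$.

With the same features, wiring and valleys, and $p=\lfloor N^2/\ln^4N\rfloor$, every choice of $\rho$ and of an auxiliary circuit satisfying (A) and (B) needs $T\ge\mathrm{const}\cdot\sqrt N/\ln^3N$ to achieve $\Pi(T)\ge2/3$.
\end{theorem}

The second statement is Theorem~\ref{th:limit} with $R\sim\sqrt N/\ln^2N$. The first is a signal-to-noise calculation, given in Appendix~\ref{app:driven}. A released cell carries very little information about the right feature, but a whole layer carries enough, and the drive supplies the energy to amplify it.

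\section{Discussion}

The reduction of a multi-modular network to Potts units was obtained in \cite{naim} from a Hamiltonian, and then extended heuristically to the dynamics. For the binary networks studied here, and $p\gg C$, one cannot keep both detailed balance and a Potts time constant comparable to that of single cells. By Theorem~\ref{th:limit}, modules that correct their features must be slower than their cells by a factor of at least $R/\ln R$, up to a constant.

This also makes more specific the suggestion that inhibition is what frees the Potts model from the memory glass. No regulation that satisfies (A) and (B) can do so quickly, however finely it is tuned, whereas a rhythmic one can. The situation recalls kinetic proofreading \cite{proofreading}, in which a driven process discriminates between alternatives whose free energies are close. Here the alternatives are a stored and an unstored combination, and the difference per cell is smaller than the crosstalk by a factor $\sqrt{p/C}$.

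\subsection{The parameters of the speed limit}

The bound does not involve the number of features, the temperature, or the ratio of short- to long-range strength, from which the local feedback term of \cite{naim} arises. None of them can be adjusted to evade it. In terms of the total number of cells $n=N^2$, the network of Theorem~\ref{th:driven} retrieves $n^{1-o(1)}$ memories in logarithmic time. Under (A) and (B), at loads up to $N^2$, the same synapses allow at most $n^{1/2+o(1)}$ in that time. These are scaling statements, and our constants are too crude to give numbers for a real cortex.

Several cases remain open. Our cells are binary, while those of \cite{naim} are threshold-linear. A graded cell could probe its crosstalk by a very small change of rate, so Lemma~\ref{lem:friction} does not carry over as it stands. We have also kept the coding level fixed, used the Hebbian rule, and spread the synapses of a cell over a fixed fraction of the network. Vanishing coding levels, rules that exploit the wiring, and modules with few neighbours are not covered. For $p>C^2$ the bound stops growing. Finally, Theorems~\ref{th:limit} and~\ref{th:tight} differ by logarithms, and we have not shown that a reversible network can approach the limit at Braitenberg's sizes.

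\appendix

\section{Calculation for the reversible network}\label{app:tight}

We prove Theorem~\ref{th:tight}. Constants may now depend on $\gamma$ and $\delta$. We identify the two features with $\pm1$, so that $K_{ij}=\sum_\mu\xi^\mu_{m(i)}\xi^\mu_{m(j)}$. Put
\[
\lambda=\ln C,\qquad \rho=\frac1{\lambda^2\sqrt{pC}},\qquad b=\frac{\sqrt{C/p}}{\lambda^2},\qquad T=\frac\lambda b,\qquad \vartheta=\frac\delta{16}.
\]
Note that $b\to0$, that $\lambda/C=o(b^2)$, and that $N_m=o(bn)$. A vector indexed by modules is also regarded as a vector indexed by cells, constant on each module. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ for the inner product and norms defined by \emph{averaging} over coordinates, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm.

\subsection{The circuit}

Split the couplings on allowed pairs as $\rho c_{ij}K_{ij}=J^0_{ij}+M_{ij}$, where
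\[
J^0_{ij}=\rho(c_{ij}-\epsilon)K_{ij},\qquad M_{ij}=\rho\epsilon K_{ij}.
\]
Both matrices vanish within modules. For $y\in\mathbb R^{N_m}$ define
\[
\Psi(y;J)=\ln\sum_s\exp\Big(\sum_iy_{m(i)}s_i+\sum_{i<j}J_{ij}s_is_j\Big).
\]
Let $J'$ be constructed like $J^0$, but with each $K_{ij}$ replaced by an independent sum of $p$ random signs. The function $\Psi_*(y)=\E\Psi(y;J')$ is smooth, convex and non-random. Define $y_*$ by $\tanh y_*=z_*=1-\vartheta$, and take
\[
\Ham_0(s,y)=\Psi_*(y)-\sum_iy_{m(i)}s_i,\qquad y\in[-y_*,y_*]^{N_m}.
\]
Let $y$ diffuse in this cube, with reflection at the boundary and generator $N_u^{-1}(\nabla^2-\nabla\Ham_0\cdot\nabla)$. Then (A) and (B) hold. Under $\pi$, the density of $y$ is proportional to $e^{\Phi}$, where
\[
\Phi(y)=\Psi(y;J^0+M)-\Psi_*(y).
\]

\subsection{Estimates on the disorder}

All statements in this subsection hold with probability $1-o(1)$.

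For $I\subset\{1,\dots,p\}$ let $\xi^I_m=\prod_{\mu\in I}\xi_m^\mu$. By Hoeffding's inequality, $|K_{ij}|\le K_*=10\sqrt{p\lambda}$ on all allowed pairs, and $|\langle\xi^I,1\rangle|\le\lambda C^{-7}$ whenever $1\le|I|\le6$. There are at most $C^6$ vectors $\xi^I$ with $1\le|I|\le3$, so their Gram matrix is within $o(1)$ of the identity in operator norm. If $P$ is the orthogonal projection on the span of the memories, it follows that
\begin{equation}\label{eq:M}
\|M-bP\|=o(b),\qquad \operatorname{rank}M\le N_m .
\end{equation}
Here the missing blocks within modules have norm $bp/N_m=o(b)$.

Expanding the fourth power gives $\|\sum_\mu a_\mu\xi^\mu\|_4^4\le(3+p^2\lambda C^{-7})|a|^4$. Hence $\|w\|_4\le\sqrt2\|w\|_2$ on the range of $P$, and by duality $\|Pu\|_2\le\sqrt2\|u\|_{4/3}$. In particular, with $\bar u=\langle u,1\rangle$,
\begin{equation}\label{eq:small}
\|Pu\|_2^2\le3\bar u^{3/2}\qquad\text{whenever }0\le u\le2 .
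\end{equation}

The matrix Bernstein inequality \cite{tropp} bounds a sum of independent centred symmetric $n\times n$ matrices, with probability $1-o(1)$, by a constant times $\sqrt{V\ln n}+U\ln n$. Here $U$ bounds the norm of each term, and $V$ is the norm of the sum of their second moments. For $J^0$ we have $U\le\rho K_*$ and $V\le C\rho^2K_*^2\lesssim\lambda^{-3}$. Thus $\|J^0\|=o(1)$.

We next show that $\Psi_*$ cancels the crosstalk:
\begin{equation}\label{eq:cancel}
|\Psi(y;J^0)-\Psi_*(y)|\lesssim n\lambda/C\qquad\text{for all }y\in[-2y_*,2y_*]^{N_m}.
\end{equation}
Reveal the $c_{ij}$ one at a time. The martingale increments of $\Psi(y;J^0)$ are bounded by $\rho K_*\le1$, and their conditional variances sum to at most $n^2\epsilon\rho^2K_*^2\le n$. By Freedman's inequality \cite{freedman}, a deviation $a$ from the mean has probability at most $2e^{-a^2/(2n+2a)}$. For $a=n\lambda/C$ this is at most $2e^{-N_m\lambda^2/4}$. A grid of mesh $1/n$ has $e^{O(N_m\lambda)}$ points, and $\Psi$ is $n$-Lipschitz in the maximum norm. It therefore suffices to compare $\E_c\Psi(y;J^0)$ with $\Psi_*(y)$.

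We interpolate, as is customary for diluted spin glasses \cite{franz}. Let each allowed pair independently use $J'_{ij}$ with probability $\alpha$, and $J^0_{ij}$ otherwise. The derivative of $\E\Psi$ in $\alpha$ is
\[
\sum_{i<j}\E\big[\psi(\chi_{ij},J'_{ij})-\psi(\chi_{ij},J^0_{ij})\big],\qquad \psi(\chi,J)=\ln(\cosh J+\chi\sinh J),
\]
where $\chi_{ij}$ is the Gibbs mean of $s_is_j$ with that coupling removed. Expand $\psi$ to third order in $J$, with coefficients that are fixed polynomials in $\chi$. The first order has mean zero. The remainders sum to $O(n^2\epsilon\rho^4K_*^4)=O(n/C)$.

In the orders $l=2,3$, replace $\chi_{ij}$ by the Gibbs mean with the coupling restored. The two differ by at most the size of that coupling, whose expectation is $O(\epsilon\rho K_*)$, so the total error is $O(n\epsilon)=O(C)$. Each power of the restored mean is an average of $\tau_i\tau_j$, where $\tau\in\{\pm1\}^n$ is a product of replicas. Order $l$ therefore contributes $O(\epsilon\rho^ln\|E_l\|)$, where $E_2$ and $E_3$ have the following entries on allowed pairs, and zero elsewhere:
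\[
K_{ij}^2-p=2\sum_{|I|=2}\xi^I_{m(i)}\xi^I_{m(j)},\qquad
K_{ij}^3=(3p-2)K_{ij}+6\sum_{|I|=3}\xi^I_{m(i)}\xi^I_{m(j)} .
\]
The estimate on the Gram matrix gives $\|E_2\|\lesssim n$ and $\|E_3\|\lesssim pn$, since the missing blocks have norm at most $p^3N_u=o(n)$. The two orders thus contribute $O(n/p)$ and $O(n/\sqrt{pC})$. This proves Eq.~\eqref{eq:cancel}.

From now on we fix memories and wiring with all these properties.

\subsection{The free energy of the interneurons}

Consider the Ising measure with couplings $J=J^0+\alpha M$, where $0\le\alpha\le1$. It has $\|J\|=o(1)$. When $\|J\|\le1/4$, two inequalities hold with absolute constants, for every external field. The first is the Poincar\'e inequality \cite{eldan},
\[
\Var f\lesssim\sum_j\E\big(f(s^j)-f(s)\big)^2,
\]
where $s^j$ is $s$ with cell $j$ flipped. The second is the modified logarithmic Sobolev inequality \cite[Theorem~12]{anari}. It says that the relative entropy $\KL$ of any law with respect to the Ising measure is at most a constant times its rate of decrease under our single-cell dynamics.

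By the first inequality the covariance matrix has bounded norm, in every field. With $\bar s$ the mean activity, we deduce for every vector $w$, and then for every law $\nu$, that
\begin{equation}\label{eq:subg}
\ln\E e^{w\cdot(s-\bar s)}\lesssim|w|^2,\qquad |\E_\nu s-\bar s|^2\lesssim\KL(\nu).
\end{equation}

Now let the field be $y$, and put $z_m=\tanh y_m$. The conditional mean of $s_i$ given the other cells is $t_i=\tanh(y_{m(i)}+(Js)_i)$. For every $s$ we have $|t-z|\le\|J\|\sqrt n$, so $|\bar s-z|=o(\sqrt n)$.

Let $g$ have bounded entries. Conditioning on all cells but one gives
\[
\Cov\big(w\cdot s,\ g\cdot(s-t)\big)=\sum_iw_ig_i\,\E(1-t_i^2).
\]
Flipping $s_j$ changes $g\cdot t$ by $-2s_j\sum_iJ_{ij}g_i(1-t_i^2)+O(\|J\|^2)$. By the Poincar\'e inequality, $\Var(g\cdot t)=o(n)$. Therefore
\begin{equation}\label{eq:cov}
\Cov(w\cdot s,\ g\cdot s)=\sum_iw_ig_i(1-z_{m(i)}^2)+o(|w|\sqrt n).
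\end{equation}

We claim that, uniformly in the cube and in $g\in\mathbb R^{N_m}$ with entries bounded by a given constant,
\begin{equation}\label{eq:Phi}
\frac{\Phi}{bn}=\frac12\|Pz\|_2^2+o(1),\qquad
\frac{g\cdot\nabla\Phi}{bn}=\big\langle g(1-z^2),Pz\big\rangle+o(1).
\end{equation}
To see this, write
\[
\Phi=\big[\Psi(y;J^0)-\Psi_*(y)\big]+\frac12\int_0^1\E_\alpha[s\cdot Ms]\,d\alpha .
\]
The bracket is $o(bn)$ by Eq.~\eqref{eq:cancel}. The second derivative of $\Psi(\cdot;J^0)$ along $g$ is $O(n)$, and $\Psi_*$ is convex. Comparing difference quotients with step $\pm\sqrt{\lambda/C}$, the derivative of the bracket along $g$ is $O(n\sqrt{\lambda/C})=o(bn)$.

By Eq.~\eqref{eq:M}, the integrand is $\bar s\cdot M\bar s+O(bN_m)$, which gives the first formula. Its derivative along $g$ is
\[
2\Cov(M\bar s\cdot s,\ g\cdot s)+\Cov\big((s-\bar s)\cdot M(s-\bar s),\ g\cdot s\big).
\]
Since $M$ has zero diagonal, the Poincar\'e inequality bounds the variance of the quadratic form by $O(\E|M(s-\bar s)|^2)=O(b^2N_m)$. The second term is thus $O(b\sqrt{nN_m})=o(bn)$. Applying Eq.~\eqref{eq:cov} to the first term completes the proof of Eq.~\eqref{eq:Phi}.

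Change signs module by module so that $\xi^1\equiv1$, and put $u=z_*-z\in[0,2]$. Then $Pz=z_*-Pu$, and
\[
\|Pz\|_2^2=z_*^2-2z_*\bar u+\|Pu\|_2^2\le z_*^2 .
\]
Choose $g_m=u_m/(1-z_m^2)$. By Eqs.~\eqref{eq:small} and~\eqref{eq:Phi}, whenever $\bar u\le0.01$,
\begin{equation}\label{eq:slope}
\frac{\Phi}{bn}\le\frac{z_*^2}2-\frac{\bar u}2+o(1),\qquad
\frac{g\cdot\nabla\Phi}{bn}=z_*\bar u-\|Pu\|_2^2+o(1)\ge\frac{\bar u}2-o(1).
\end{equation}

\subsection{Relaxation to the memory}

A cube of fixed side has volume $e^{O(N_m)}=e^{o(bn)}$. Using arbitrarily small cubes at the corner $y\equiv y_*$, we find $\ln\int e^\Phi dy=bn(z_*^2/2+o(1))$.

On the cube of side $\vartheta/2$ at the corner $y_*\hat\xi$ we have $\bar u\le2\delta+\vartheta/2+o(1)$. Given such a $y$, the mean distance of $s$ from the cue is at most $(3\vartheta/4+o(1))n$, so $\pi(A|y)\ge1/5$ by Markov's inequality. Consequently
\begin{equation}\label{eq:piA}
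\pi(A)\ge e^{-3\delta bn}.
\end{equation}
The law of our trajectory is at most $1/\pi(A)$ times that of the stationary one. Let $q=\langle s,1\rangle$ be the overlap with the memory. By Eq.~\eqref{eq:subg}, a fixed deviation of $q$ from $z_*-\bar u$ has $\pi$-probability $e^{-\mathrm{const}\cdot n}$. Since $b\to0$, it follows that
\begin{equation}\label{eq:track}
q-(z_*-\bar u)\to0\quad\text{in probability, uniformly in }t .
\end{equation}

Initially $q\ge1-2\delta-2\vartheta-o(1)$, and $q$ moves in steps of $2/n$. To fall below $z_*-0.005$ it must enter the shell $|q-z_*+0.005|\le2/n$. By Eqs.~\eqref{eq:subg} and~\eqref{eq:slope}, the shell has $\pi$-probability at most
\[
e^{-\mathrm{const}\cdot n}+\pi(0.004\le\bar u\le0.006)\le e^{-0.001\,bn}.
\]
Clocks ring at total rate $n$, so the shell is entered by time $T$ with probability at most $nTe^{-0.001\,bn}/\pi(A)=o(1)$. Hence, at each $t\le T$, we have $\bar u\le0.01$ with probability $1-o(1)$. As $g\cdot\nabla\Phi=O(bn)$ everywhere, the expectation $\E_t$ at time $t$ satisfies
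\begin{equation}\label{eq:lower}
\E_t[g\cdot\nabla\Phi]\ge bn\big(\tfrac12\E_t\bar u-o(1)\big).
\end{equation}

We bound the same quantity from above by the entropy production, following the two-scale method of \cite{grunewald}. Let $f_t$ be the density of the law at time $t$ with respect to $\pi$. Let $\KL_t(y)$ be the relative entropy of the conditional law of $s$ given $y$, with respect to $\pi(\cdot|y)$. The total relative entropy is initially $\ln(1/\pi(A))\le bn$, and stays non-negative. Its dissipation, together with the modified logarithmic Sobolev inequality, gives
\[
\int_0^T\E_t\big[N_u^{-1}|\nabla\ln f_t|^2+\KL_t(y)\big]dt\lesssim bn .
\]
Put $\bar f_t(y)=\sum_sf_t(s,y)\pi(s|y)$. Differentiation yields
\[
\partial_m\ln\bar f_t=\E_t[\partial_m\ln f_t\,|\,y]+\sum_{i:\,m(i)=m}\big(\E_t[s_i|y]-\E_\pi[s_i|y]\big).
\]
By Eq.~\eqref{eq:subg}, the squares of the last sums add up to $O(N_u\KL_t(y))$. Thus $I_t=\E_t|\nabla\ln\bar f_t|^2$ satisfies $\int_0^TI_t\,dt\lesssim N_ubn$.

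The density of $y$ at time $t$ is $\varrho_t\propto\bar f_te^\Phi$, so that
\[
\E_t[g\cdot\nabla\Phi]=\int g\cdot\nabla\varrho_t\,dy-\E_t[g\cdot\nabla\ln\bar f_t].
\]
Each $g_m$ is a bounded function of $y_m$ with bounded derivative, which vanishes at $y_*$ and is positive at $-y_*$. On integrating the first term by parts, the boundary terms are therefore non-positive. Hence $\E_t[g\cdot\nabla\Phi]\lesssim N_m+\sqrt{N_mI_t}$. Averaging over time and using Eq.~\eqref{eq:lower},
\[
\frac1T\int_0^T\E_t\bar u\,dt\lesssim o(1)+\frac1{\sqrt{bT}}=o(1).
\]
At some $t\le T$ we thus have $\E_t\bar u=o(1)$. By Eq.~\eqref{eq:track}, at that time $q\ge1-2\vartheta$ with probability $1-o(1)$, which means that $s\in B$. Since $T=\sqrt{p/C}\,\ln^3C$, the theorem follows. \qed

\section{Signal-to-noise analysis of the driven network}\label{app:driven}

We prove the first statement of Theorem~\ref{th:driven}. Here $\lambda=\ln N$, $\epsilon=1/N$ and $b=\lambda/\sqrt N$. With probability $1-o(1)$, Hoeffding's inequality gives $|K_{ij}|\le K_*=4\sqrt{p\lambda}$ on all allowed pairs, so that
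\begin{equation}\label{eq:Kstar}
\rho K_*\le4/\sqrt{N\lambda}.
\end{equation}
In a given window of length $\tau$, all clocks ring except with probability at most $1/N$.

\emph{A held layer.} Suppose that one feature leads all the others by more than $4$ in the sums of Eq.~\eqref{eq:clamp}. Long-range fields are at most $n\rho K_*=o(N^2)$. A cell that is updated therefore takes the value of the leading feature, except with probability at most $e^{-N^2}$. Such updates never reduce the lead. With probability $1-o(1)$, all such layers equal their leading features after time $\tau$, and stay there for as long as they are held in the cycle considered below.

\emph{The mean field on a released layer.} Suppose that in every module the other layer is held exactly at $\mathbf k$, where $\mathbf k=\hat\xi$ or $\mathbf k=\xi^1$. The released cells do not interact with one another. Once updated they are independent, with means $\tanh h_i$, where $h_i=\rho\sum_jc_{ij}K_{ij}s_j$. For a cell in module $m$,
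\[
\bar h_i=\E_ch_i=\frac b{2N}\sum_\mu x_i^\mu Y^\mu ,
\]
where $Y^\mu$ is the sum over $m'\ne m$ of the normalised overlaps between the features $\xi^\mu_{m'}$ and $k_{m'}$. Two independent features have overlap $\pm1$ with total probability $2/N$, and overlap zero otherwise. A binomial variable with mean at most $2$ exceeds $\lambda$ with probability smaller than any power of $N$.

With probability $1-o(1)$, simultaneously for all $m$, we therefore have $|Y^\mu|\le\lambda$ for all $\mu\ge3$, and
\[
(Y^1,Y^2)/N=(q_1,q_2)+o(1),
\]
where $(q_1,q_2)=(1-\delta,\delta)$ for the cue and $(1,0)$ for the memory. Given the other modules, the $x_i^\mu$ are independent random signs. By Hoeffding's inequality, with probability $1-o(1)$ all cells satisfy $|\sum_{\mu\ge3}x_i^\mu Y^\mu|\le4\sqrt{p\lambda^3}=o(N)$. Hence, uniformly in $i$,
\begin{equation}\label{eq:meanfield}
\bar h_i=\frac b2\big(q_1x_i^1+q_2x_i^2+o(1)\big).
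\end{equation}

\emph{The response.} Fix such memories. The variable $h_i-\bar h_i$ is a sum of independent centred terms. By Eq.~\eqref{eq:Kstar}, its variance $V_i$ is at most $N\rho^2K_*^2\le16/\lambda$, and the third absolute moments of its terms sum to at most $\rho K_*V_i=o(b)$. Replacing the terms one at a time by Gaussians of the same variance, Taylor's formula gives
\[
\E_c\tanh h_i=\E\tanh(\bar h_i+\sqrt{V_i}\,Z)+o(b),
\]
with $Z$ a standard Gaussian. The function $h\mapsto\E\tanh(h+\sqrt{V_i}Z)$ is odd, with derivative $1-O(h^2+V_i)$. Thus $\E_c\tanh h_i=\bar h_i+o(b)$.

Distinct released cells involve disjoint sets of pairs, so their updated activities remain independent when the wiring is averaged. By Hoeffding's inequality, the normalised overlap of a released layer with a given feature is within $b/100$ of its mean, except with probability $e^{-\mathrm{const}\cdot\lambda^2}$. We take a union bound over the $N^2$ pairs of a module and a feature.

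We have $q_1-q_2\ge1/3$, and distinct features are orthogonal or opposite. By Eq.~\eqref{eq:meanfield}, the mean overlap with $\xi_m^1$ exceeds that with any other feature by at least $b/6-o(b)$. With probability $1-o(1)$, in every module the feature $\xi^1_m$ therefore leads by at least $b/10$. In the sums of Eq.~\eqref{eq:clamp} this is a lead of $Nb/20>4$.

\emph{One cycle.} With probability $0.96$ the initial phase lies in $[3\tau,99\tau]$. Both layers are then held for at least a time $\tau$, which brings any activity in $A(\hat\xi)$ to $\eta(\hat\xi)$. In the next four windows, layer~1 is released, is held and reaches $\xi^1$, and then layer~2 does the same. We have bounded the failure of each step by an event of probability $o(1)$, defined with the other layer fixed at $\hat\xi$ or at $\xi^1$. A union bound therefore applies, although the steps use the same wiring. The total time is at most $101\tau=303\ln N$. \qed

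\end{document}
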